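# The Price of Multiple Relevant Topics for Online Category Ranking in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer and Singer showed that their MMP algorithms output at most $2\rho^2$ imperfect rankings on a separable sequence with radius-to-margin ratio $\rho$. We determine how far this bound can be improved in each fixed dimension $n\ge2$. Suppose that there are $k$ topics, of which at most $m$ are relevant to any document. We construct sequences on which every algorithm, even a randomized one, makes in expectation at least a constant times

$$\min\Big\{k,\ \ \rho^{\frac{2(n-1)}{n+3}}\,m^{\frac{8}{(n+1)(n+3)}},\ \ \rho^{\frac{2(n+1)}{n+5}}\Big\}$$

mistakes. A deterministic but inefficient algorithm that knows $m$ and $\rho$ matches this bound up to a factor of $\rho^{o(1)}$. Its analysis rests on a bound, with the optimal exponent, for the rank of a 0/1 matrix defined by points and halfspaces with a margin.

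## 1. Introduction

This paper is about the number of mistakes needed to learn to rank topics. A learner sees one document at a time, orders $k$ topics, and is then told which of them were relevant. In the two Reuters collections studied by Crammer and Singer (2003), a document has on average 1.24 and 3.2 relevant topics. Their general analysis does not distinguish these cases. If documents have norm at most $B$, and prototypes of unit total norm rank them all perfectly with margin $\gamma$, then MMP run with the loss IsErr makes at most $2\rho^2$ mistakes, where $\rho=B/\gamma$. This bound involves neither $k$, nor the dimension $n$, nor the largest number $m$ of relevant topics per document.

We show that in fixed dimension the optimal bound is polynomially smaller, and that it depends on $m$ through a fractional power. The following table gives the optimal number of mistakes, up to a factor of $\rho^{o(1)}$, when $k$ is unrestricted.

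| Dimension | One relevant topic | At most $m$ relevant topics |
|---|---|---|
| $n=2$ | $\rho^{2/5}$ | $\min\{\rho^{2/5}m^{8/15},\ \rho^{6/7}\}$ |
| $n=3$ | $\rho^{2/3}$ | $\min\{\rho^{2/3}m^{1/3},\ \rho\}$ |
| $n=7$ | $\rho^{6/5}$ | $\min\{\rho^{6/5}m^{1/10},\ \rho^{4/3}\}$ |

Perceptron-type guarantees for ranking were developed further by Shalev-Shwartz and Singer (2007) and Jain et al. (2015). Chaudhuri and Tewari (2015) proved a quadratic lower bound for a related ranking problem, in a dimension that grows with $\rho$. Raman et al. (2023) characterized online multi-label ranking by a combinatorial dimension. For prototypes in fixed dimension, the best bounds we know of are $2\rho^2$ and the halving bound (Littlestone, 1988), which is linear in $k$ up to logarithms.

Our tools come from incidence geometry. The hard sequences use lattice points on stacked paraboloids, whose planar version appears in Hunter et al. (2026) and Pohoata (2026). The upper bound builds on Cohen et al. (2024). They proved that the unit square holds at most $\delta^{-3/2-o(1)}$ points if each has a line through it that is $\delta$-far from the others. We need more: a bound on the rank of the entire point–halfspace matrix. We borrow their phase-space boxes, their direction-stability estimate, and their use of the high-low method of Roth (1972) and Guth et al. (2019). We add a barrier argument for choosing the scale, and a passage from incidences to rank.

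Section 2 states the main theorem and Section 3 proves the lower bound. Section 4 presents the rank bounds. Sections 5 and 6 describe and analyze the algorithm. Section 7 and the appendices prove the main rank bound.

## 2. Problem Setting

Let $\mathcal Y$ be a set of $k$ topics. On round $t$ the learner receives $\bar x^t\in\mathbb R^n$, outputs a permutation of $\mathcal Y$, and receives a nonempty set $y^t\subsetneq\mathcal Y$ of relevant topics. The ranking is *perfect* if $y^t$ is a prefix of it. Otherwise the learner makes a *mistake*. The number of mistakes is the cumulative IsErr loss.

**Definition 1 (Separable sequence)** *A finite sequence is $(m,\rho)$-separable if $|y^t|\le m$ for all $t$ and there are prototypes with $\sum_r\|\bar w_r^*\|^2=1$ whose margin*

$$\gamma=\min_t\Big\{\min_{r\in y^t}\bar w_r^*\cdot\bar x^t-\max_{s\notin y^t}\bar w_s^*\cdot\bar x^t\Big\}$$

*is positive and satisfies $\max_t\|\bar x^t\|\le\rho\gamma$.*

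Throughout, $n\ge2$ is fixed and $\kappa=(n+1)/2$. Implied constants may depend on $n$ and on a parameter $\varepsilon>0$. Define

$$\hat m=\min\big\{m,\rho^{\frac{2(n+1)}{n+5}}\big\},\qquad K=\rho^{\frac{2(n-1)}{n+3}}\,\hat m^{\frac8{(n+1)(n+3)}} .$$

Then $\min\{k,K\}$ is the expression in the abstract.

**Theorem 2 (Optimal mistake bound)** *Let $k\ge2$, $m\ge1$, $\rho\ge2$ and $\varepsilon>0$.*

*(a) For every randomized algorithm there is an $(m,\rho)$-separable sequence in $\mathbb R^n$ on which it makes $\Omega(\min\{k,K\})$ mistakes in expectation.*

*(b) Some deterministic algorithm, given $m$ and $\rho$, makes $O(\min\{k,K\}\,\hat m^{\varepsilon}\ln^2\rho)$ mistakes on every such sequence.*

Both proofs use the lengths $S=\hat m^{1/\kappa}$ and $R=(\rho^2/S)^{2/(n+3)}$. They satisfy

$$1\le S\le R,\qquad K=\rho^2/R^2=R^{(n-1)/2}S,\qquad S=R\ \text{ if }\hat m<m. \tag{1}$$

MMP itself does not benefit from low dimension, as a standard Perceptron example shows. Take $k=2$, the loss IsErr, and $y^t=\{1\}$ on every round. Present $(\frac12,\eta)$, followed by $(-1,\eta)$ and $(1,\eta)$ in alternation. After $t$ mistakes we have $\bar w_1-\bar w_2=((-1)^{t-1},2t\eta)$. Hence MMP errs on the first $\lfloor1/(2\eta^2)\rfloor$ rounds, while $\rho^2=(1+\eta^2)/(2\eta^2)$.

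## 3. A Family of Hard Sequences

We arrange the topics in pairs of twins. Each round separates a pair that no earlier round has separated.

**Proof of Theorem 2(a)** Take positive integers $M$ and $H\le M^2$. List the indices

$$i=(a,s)\in\{1,\dots,M\}^{n-1}\times\{1,\dots,H\}$$

by nondecreasing $s$, and keep the first $N=\min\{M^{n-1}H,\lfloor k/2\rfloor\}$. Put

$$\bar x^i=(a/M,\,1),\qquad \theta^i=\|a\|^2+H-s,\qquad p_i=(2Ma,\ H-s-\|a\|^2).$$

For $i=(a,s)$ and $j=(a',s')$ we get

$$p_j\cdot\bar x^i-\theta^i=s-s'-\|a-a'\|^2. \tag{2}$$

Draw independent uniform signs $\sigma_j$. Give the topics $j^+$ and $j^-$ the prototypes $p_j+\frac12\sigma_je_n$ and $p_j-\frac12\sigma_je_n$, where $e_n$ is the last unit vector. Give all other topics the prototype $0$. On round $i$ present $\bar x^i$, and declare relevant the topics whose score exceeds $\theta^i$. Since (2) is an integer and $\theta^i\ge1$, every score is at least $\frac12$ away from $\theta^i$. The unnormalized margin is thus at least 1.

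If $j$ comes after $i$, then (2) is negative, so neither $j^+$ nor $j^-$ is relevant on round $i$. The feedback before round $j$ is therefore independent of $\sigma_j$. On round $j$ exactly one of these twins is relevant, and $\sigma_j$ decides which. Every algorithm thus errs with probability at least $\frac12$ on each round. Some fixed choice of signs forces at least $N/2$ expected mistakes.

We now check the parameters. We have $\|\bar x^i\|^2\le n$, and each prototype has squared norm at most $4(n-1)M^4+n^2M^4\le2n^2M^4$. The squared radius-to-margin ratio is therefore at most $4n^3HM^{n+3}$. By (2), a relevant topic has $\|a-a'\|^2<H$. So each round has at most $3^nH^\kappa$ relevant topics, and exactly one if $H=1$.

Set $M=\lfloor c\sqrt R\rfloor$ and $H=\lceil c^3S\rceil$ for a small constant $c=c(n)$. Note that $R\ge\rho^{4/(n+5)}$. Once $\rho$ exceeds a constant, (1) shows that $H\le M^2$, that the sequence is $(m,\rho)$-separable, and that $M^{n-1}H=\Omega(K)$. For bounded $\rho$, one round with a random relevant topic suffices. ■

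## 4. The Rank of the Feedback

A *cut* is a function $h(p)=p\cdot\bar x-\theta$ with $\|\bar x\|=1$. The *relevance matrix* of a finite point set $P$ and a finite family $\mathcal H$ of cuts has entry 1 at $(p,h)$ if $h(p)>0$, and 0 otherwise. Ranks are over $\mathbb R$.

**Theorem 3 (Rank bound)** *Let $P$ lie in a ball of radius $R\ge1$ in $\mathbb R^n$, and let $|h(p)|\ge1$ on $P\times\mathcal H$. For every $\varepsilon>0$, the relevance matrix has rank $O(R^{\kappa+\varepsilon})$.*

The proof is in Section 7. Both there and below we use a *normal form*. Split the cuts into $2n$ classes by the position and sign of a coordinate of $\bar x$ of largest absolute value. Rank is subadditive, so it suffices to treat one class. After centering, permuting, reflecting and rescaling, we have

$$p=(a,z)\in[-1,1]^{n-1}\times[-1,1],\qquad h(p)=z-b\cdot a-c,\qquad b\in[-1,1]^{n-1}. \tag{3}$$

We call $b$ the *slope* of $h$. The values of each cut have been multiplied by a factor between $1/R$ and $\sqrt n/R$.

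We need a refinement for cuts that remove only shallow caps from $P$. Its first step is the counting idea behind Dudley's (1974) approximation of convex bodies.

**Corollary 4** *If in addition $h(p)\le S$ on $P\times\mathcal H$, where $S\ge1$, then the rank is $O(R^{(n-1)/2}S^{1+\varepsilon})$.*

**Proof** For $S\ge R$ this follows from Theorem 3, so let $S<R$. In normal form, $|h(p)|\ge1/R$ and $h(p)\le\sigma:=\sqrt nS/R$. Divide the matrix into blocks according to the grid cubes of side $\sqrt\sigma$ that contain $a$ and $b$. If $(p,h)$ and $(p',h')$ are entries equal to 1, then

$$(a-a')\cdot(b-b')=h(p')+h'(p)-h(p)-h'(p')\le2\sigma .$$

It follows that

$$\|a-a'\|^2+\|b-b'\|^2\le\|(a-b)-(a'-b')\|^2+4\sigma .$$

For entries equal to 1, the grid cube containing $a-b$ therefore determines the block up to $O(1)$ choices. So only $O((R/S)^{(n-1)/2})$ blocks are nonzero.

Fix a block whose cubes have corners $a_0,b_0$, and delete its zero rows. Let $f(p)=z-b_0\cdot a$. Given two remaining rows $p,p'$, choose a column $h$ of the block with $h(p)>0$. Then

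$$f(p')-f(p)=h(p')-h(p)+(b-b_0)\cdot(a'-a)\le n\sigma .$$

In the coordinates $((a-a_0)/\sqrt\sigma,\ f(p)/\sigma)$, the rows thus lie in a ball of radius $O(1)$. Each function $h/\sigma$ has a gradient of norm between 1 and $\sqrt n$, and absolute value at least $1/(\sqrt nS)$ on the rows. By Theorem 3 the block has rank $O(S^{\kappa+\varepsilon})$. Summing over the blocks gives the claim. ■

The exponents in both statements are optimal. Indeed, in Section 3 the differences between the rows of twins form an $N\times N$ triangular matrix with a nonzero diagonal.

## 5. A Topic-Ranking Algorithm

From here through Section 6, $R$ and $S$ are as in (1). The algorithm normalizes each instance to unit length.

Let $Z$ be a $\frac12$-net of the ball of radius $10\rho$ about the origin, with $|Z|=O(\rho^n)$. Let $Z_0=\{p\in Z:\|p\|\le2R\}$, and let $\Theta$ be the set of integers in $[-10\rho-5,10\rho]$. Denote by $\Gamma=O(KS^\varepsilon)$ the bound of Corollary 4 for radius $2R$ and depth $8S$.

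Call a point $p$ *safe* for a cut $h$ if $|h(p)|\ge4$ and $h(p)\le4S$. Call it *excluded* by $h$ if $|h(p)|<1$ or $h(p)>8S$.

**Lemma 5** *There is a family $\mathcal P$ of subsets of $Z_0$, with $\ln|\mathcal P|=O(\Gamma\ln^2\rho)$, that has the following property. For every finite family $\mathcal H$ of cuts, some $P\in\mathcal P$ contains all points of $Z_0$ that are safe for every $h\in\mathcal H$, and no point excluded by any $h\in\mathcal H$.*

**Proof** We use Theorem 12 of Alon et al. (2021). It concerns a class of partial 0/1 functions on a finite set $W$. If the class shatters no set of more than $d\ge1$ points, then there are $\exp(O(d\ln^2|W|))$ total functions such that each member of the class extends to one of them.

Associate with $\mathcal H$ the partial function on $Z_0$ that is 1 on points safe for all its cuts, and 0 on points excluded by one of them. Suppose that $q_1,\dots,q_d$ are shattered. For each $i$, some cut $h_i$ excludes $q_i$ while the other points are safe for it. If $h_i(q_i)>8S$, subtract $h_i(q_i)$ from $h_i$. The other values fall below $-4S$, so those points stay safe.

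We may thus assume $|h_i(q_i)|<1$. The points $q_j$ and the $2d$ cuts $h_i\pm2$ satisfy the hypotheses of Corollary 4. The columns of $h_i+2$ and $h_i-2$ differ exactly in row $i$. Hence $d\le\Gamma$. ■

If $k\le K$, we use $\mathcal P=\{\emptyset\}$ in place of this family.

An *expert* consists of a set $P\in\mathcal P$ and, for each topic $r$, a set $V_r\subseteq Z$ of candidate prototypes. Given $\bar x$, it sorts the topics by the following scores.

- If $V_r\cap P\neq\emptyset$, the score of $r$ is $p\cdot\bar x$ for an arbitrary $p\in V_r\cap P$.
- Otherwise it is a median of the values $p\cdot\bar x$ over $p\in V_r$, or 0 if $V_r$ is empty.

The algorithm in Figure 1 takes a weighted majority of experts (Littlestone and Warmuth, 1994). Feedback does not reveal the threshold between relevant and non-relevant scores. An erring expert therefore splits into copies that guess it, in the manner of Auer and Long (1999).

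> **Initialize:** For each $P\in\mathcal P$, create an expert of weight 1 with $V_r=Z$ for all $r$.
>
> **Loop:** For $t=1,2,\dots$
>
> - Get $\bar x^t$ and compute the ranking of every expert.
> - Call $y\subseteq\mathcal Y$ *popular* if it is a prefix for experts holding more than half of the weight.
> - Output a ranking that has every popular set as a prefix, and get $y^t$.
> - If this ranking is imperfect, replace each expert whose own ranking is imperfect by $|\Theta|$ copies. The copy for $\theta\in\Theta$ gets a fraction $1/(2|\Theta|)$ of the parent's weight and sets
> $$V_r\leftarrow\{p\in V_r:\ p\cdot\bar x^t>\theta\iff r\in y^t\}\quad\text{for all }r.$$

Figure 1: The topic-ranking algorithm.

Any two popular sets are prefixes of a common ranking. So the popular sets form a chain, and the required output exists. This Helly-type property of rankings was also used by Raman et al. (2023).

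## 6. Analysis

Fix an $(m,\rho)$-separable sequence, and round $10\rho\,\bar w_r^*$ to a nearest point $p_r\in Z$. These points rank the normalized instances with margin at least 9. Put

$$\theta^t=\Big\lfloor\min_{r\in y^t}p_r\cdot\bar x^t\Big\rfloor-4\in\Theta,\qquad h^t(p)=p\cdot\bar x^t-\theta^t.$$

Then $h^t(p_r)\ge4$ for $r\in y^t$, and $h^t(p_r)\le-4$ otherwise.

Let $\mathcal H$ consist of the cuts $h^t$ that are nonpositive somewhere on $Z_0$. Call topic $r$ *regular* if $p_r\in Z_0$ and $p_r$ is safe for every cut in $\mathcal H$. The next lemma is where the limit on the number of relevant topics enters.

**Lemma 6** *Only $O(K)$ topics are irregular.*

**Proof** If $p_r\notin Z_0$, then $\|10\rho\,\bar w_r^*\|\ge R$. There are at most $100\rho^2/R^2=100K$ such topics.

Call the other irregular topics *deep*. Each deep topic $r$ has a cut $h_r\in\mathcal H$ with $h_r(p_r)>4S$. Cuts in $\mathcal H$ are at most $4R$ on $Z_0$, so by (1) there are no deep topics when $\hat m<m$. We may therefore assume $m=S^\kappa$.

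Join two distinct deep topics $r,s$ if $h_r(p_s)>0$ or $h_s(p_r)>0$. This graph has average degree at most $2(m-1)$. By Turán's theorem, some independent set $W$ contains at least a $1/(2m)$ fraction of the deep topics.

For $r\in W$, lower $h_r$ by a constant so that $h_r(p_r)=2S$. Its values at the other points of $W$ are then below $-2S$, so the relevance matrix on $W$ is the identity. Scaling by $1/(2S)$ and applying Corollary 4 with depth 1 gives $|W|=O((R/S)^{(n-1)/2})$. Finally, $m(R/S)^{(n-1)/2}=K$. ■

**Proof of Theorem 2(b)** First let $k>K$, and take the set $P\in\mathcal P$ that Lemma 5 provides for $\mathcal H$. It contains $p_r$ for every regular $r$, and the relevance matrix of $(P,\mathcal H)$ has rank at most $\Gamma$.

Follow the expert that starts with $P$ and guesses $\theta^t$ whenever it splits. For this expert, $p_r\in V_r$ at all times. Whenever it splits, its ranking is imperfect, so the score of some topic $r$ is on the wrong side of $\theta^t$. There are three cases.

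1. *The set $V_r\cap P$ is nonempty after the update.* The point $p$ that gave the score is removed, while some $q\in V_r\cap P$ survives. Thus $h^t$ separates $p$ and $q$, and in particular $h^t\in\mathcal H$. No cut from an earlier split separates them. The column of $h^t$ is therefore linearly independent of the columns from earlier splits. This happens at most $\Gamma$ times.
2. *The set $V_r\cap P$ becomes empty.* Then $r$ is irregular. This happens at most once per topic.
3. *The set $V_r\cap P$ was already empty.* Then $r$ is irregular, and $V_r$ loses at least half of its points. This happens at most $\log_2|Z|$ times per topic.

By Lemma 6, the expert splits at most $U=O(\Gamma+K\ln\rho)$ times.

When the algorithm errs, $y^t$ is not popular, so the total weight is multiplied by at most $3/4$. After $M$ mistakes we therefore have

$$(2|\Theta|)^{-U}\le|\mathcal P|\,(3/4)^M .$$

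This gives $M=O(\Gamma\ln^2\rho+K\ln^2\rho)=O(K\hat m^\varepsilon\ln^2\rho)$.

If $k\le K$, then $P=\emptyset$ and every split halves some $V_r$. So $U\le k\log_2|Z|$ and $M=O(k\ln^2\rho)$. ■

## 7. Proof of the Rank Bound

We cover the entries where $|h(p)|$ is small by a few rectangles, on each of which a smoothed matrix is close to a matrix of bounded rank. Two lemmas, proved in the appendices, prepare the covering. The first is a high-low inequality. Cubes are axis-parallel, and $e(u)=\exp(2\pi\mathrm iu)$.

**Lemma 7** *Let $(a,z)\in[0,1]^n$ and $(b,c)\in[0,1]^{n-1}\times\mathbb R$ be independent, finitely supported random vectors, and let $\lambda$ be a positive integer. Suppose that they fall in any cube of side $1/\lambda$ with probabilities at most $\alpha$ and $\beta$, respectively. Then*

$$\int_{\lambda/2\le|\xi|\le\lambda}\big|\mathbb E\,e(\xi(z-b\cdot a-c))\big|\,d\xi=O\big(\lambda^\kappa\sqrt{\alpha\beta}\big).$$

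The second lemma plays the role of the Lipschitz-function theorem of Cohen et al. (2024). Let $T_L=\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le L\}$. The *height* of $v=(i,j)$ is $|v|=i+j$. For integers $1\le s\le L-|v|$, put

$$\Delta_sG(v)=\tfrac12\big(G(i+s,j)+G(i,j+s)\big)-G(i,j).$$

**Lemma 8** *Given $\varepsilon,C>0$, let $L$ be sufficiently large. Let $E\subseteq T_L$ have at most $CL$ points. Suppose that $G:T_L\to\mathbb R$ satisfies $\Delta_sG\le Cs$ everywhere, and $G(v)>G(0,0)+2\varepsilon L$ whenever $|v|=L$. Then some $v\notin E$ with $|v|<L$ has $\Delta_sG(v)>\varepsilon s$ for every $s$.*

We work in the normal form (3). Fix an integer $Q$. A *tile of level $(i,j)$* is specified by half-open grid cubes $I$ of side $Q^{-i}$ and $J$ of side $Q^{-j}$, and a half-open grid interval of length $Q^{-i-j}$. It consists of the pairs $(p,h)$ with $a\in I$, $b\in J$, and $z-b_J\cdot a$ in the interval. Here $b_J$ is the lower corner of $J$.

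For any fixed vector $\tilde b$, the quantity $z-\tilde b\cdot a$ varies on the tile by at most $Q^{-i-j}+(n-1)Q^{-i}\|\tilde b-b_J\|_\infty$. This gives three facts.

- **(T1)** If $p,p'$ occur in the tile and the slope of $h$ lies in $J$, then $|h(p)-h(p')|\le nQ^{-i-j}$.
- **(T2)** The tile is a union of $Q^{ns}$ tiles of level $(i+s,j)$. Its part with slopes in one grid cube of side $Q^{-j-s}$ meets $O(Q^s)$ tiles of level $(i,j+s)$.
- **(T3)** The tile meets $O(1)$ tiles of each level $(i',j')$ with $i'\le i$ and $j'\le j$.

**Lemma 9 (Dense tile)** *Fix $0<\varepsilon<1/10$. Let $L$ be sufficiently large, let $Q$ be sufficiently large in terms of $L$, and let $\ell\in\{1,\dots,L\}$. Let $X$ be a nonempty set of at most $Q^{2(n+1)L}$ pairs such that*

$$|h(p)|\le Q^{-\ell}\quad\text{and}\quad|h'(p)|\ge Q^{-L}\qquad\text{for all }(p,h),(p',h')\in X.$$

*Then some tile with $i+j=\ell$ contains at least $Q^{-(\kappa+4\varepsilon)L}|X|$ pairs of $X$.*

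**Proof** Suppose not. Fix an even integer $g\ge2(\kappa+2)/\varepsilon$, independent of $L$. Below, $o(1)$ refers to $Q\to\infty$ with $L$ fixed, and constants may depend on $L$.

*Step 1: Regularization.* For $0\le i,j\le L$, consider three partitions of $X$:

- $\Pi(i,j)$, into tiles of level $(i,j)$;
- $\Pi'(i,j)$, its refinement by slope cubes of side $Q^{-j-g}$;
- $\Pi''(i,j)$, the common refinement of $\Pi(i,j)$ and $\Pi(i,j+g)$.

Let $d=3(L+1)^2$ be the number of these partitions. Classify each pair by the sizes of its $d$ cells, rounded down to powers of two, and keep the largest class. It has $\zeta|X|$ pairs, where $\zeta=Q^{-o(1)}$.

Now repeatedly delete any nonempty cell that retains less than a fraction $\zeta/(2d)$ of its original size. This removes at most $\zeta|X|/2$ pairs in total. Replace $X$ by what remains. Within each partition, the nonempty cells now have equal sizes up to a factor $Q^{o(1)}$.

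Let $Q^{F(i,j)}$ and $Q^{F(i,j)+D(i,j)}$ be the numbers of nonempty cells of $\Pi(i,j)$ and $\Pi'(i,j)$. Each nonempty tile of level $(i,j)$ then has slopes in $Q^{D(i,j)+o(1)}$ cubes of side $Q^{-j-g}$. Consequently,

$$0\le D\le(n-1)g,\qquad D(i+g,j)\le D(i,j)+o(1).$$

Call $(i,j)$ *unstable* if $i+j+g\le L$ and $D(i,j)-D(i+g,j)>1$. Telescoping for each $j$ and each residue of $i$ modulo $g$ shows that at most $ng^2(L+1)$ points are unstable.

*Step 2: Choice of a level.* Put $\Lambda=(\kappa+3\varepsilon)L$. Our supposition and (T3) give $F(i,j)\ge\Lambda$ whenever $i+j\ge\ell$. Define

$$G(i,j)=\min\{F(i,j),\Lambda\}-\kappa(i+j).$$

Then $G(0,0)=o(1)$, and $G=3\varepsilon L$ at height $L$. By (T2), $\Delta_sG\le ns$.

Let $E$ consist of the unstable points and the points with $\ell-g<i+j\le\ell$. Lemma 8 gives $(i,j)\notin E$ with $s_*:=L-i-j\ge1$ and

$$\Delta_sG(i,j)>\varepsilon s\qquad(1\le s\le s_*). \tag{4}$$

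This forces $F(i,j)<\Lambda$. Hence $i+j<\ell$, and by the choice of $E$ we have $i+j+g\le\ell$.

Fix a nonempty cell $\tau$ of $\Pi(i,j)$. Draw $(p_1,h_1)$ and $(p_2,h_2)$ independently and uniformly from $\tau$, and put $U=Q^{i+j}h_2(p_1)$. By hypothesis, $|U|\ge Q^{-s_*}$.

*Step 3: $U$ is often small.* Fix $(p_1,h_1)$. Its tile of level $(i+g,j)$ contains pairs with slopes in $Q^{D(i+g,j)-o(1)}$ different cubes of side $Q^{-j-g}$. For each such cube, choose one of these pairs $(p_3,h_3)$ and take its cell in $\Pi''(i,j)$.

These cells are disjoint subsets of $\tau$. By (T2) and Step 1, each has size at least $|\tau|Q^{-D(i,j)-g-o(1)}$. If $(p_2,h_2)$ lies in the cell of $(p_3,h_3)$, then (T1), applied at levels $(i+g,j)$ and $(i,j+g)$, gives

$$|h_2(p_1)|\le|h_2(p_1)-h_2(p_3)|+|h_2(p_3)-h_2(p_2)|+|h_2(p_2)|\le(2n+1)Q^{-i-j-g}.$$

Since $(i,j)$ is not unstable,

$$\Pr\big[|U|\le(2n+1)Q^{-g}\big]\ge Q^{-g-1-o(1)}. \tag{5}$$

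*Step 4: Points and cuts are spread out.* Let $a_I,b_J,z_0$ be the lower corners defining $\tau$. Set

$$a'=Q^i(a-a_I),\qquad z'=Q^{i+j}(z-b_J\cdot a-z_0),$$
$$b'=Q^j(b-b_J),\qquad c'=Q^{i+j}\big(c+(b-b_J)\cdot a_I-z_0\big).$$

Then $Q^{i+j}h(p)=z'-b'\cdot a'-c'$, so $U$ has the form required by Lemma 7. Let $\alpha_s$ and $\beta_s$ be the largest probabilities that $(a',z')$ and $(b',c')$ assign to a cube of side $Q^{-s}$.

Grid cubes of this side in $(a',z')$ are tiles of level $(i+s,j)$. Hence $\alpha_s\le Q^{F(i,j)-F(i+s,j)+o(1)}$.

Next let $s\le\ell-i-j$. A pair in $\tau$ whose $(b',c')$ lies in the grid cube with corner $(b'_0,c'_0)$ satisfies $z'-b'_0\cdot a'=c'_0+O(Q^{-s})$, because $|h(p)|\le Q^{-\ell}$. Such pairs occupy $O(1)$ tiles of level $(i,j+s)$. Hence $\beta_s\le Q^{F(i,j)-F(i,j+s)+o(1)}$. For larger $s$ we have $\beta_s\le\beta_{\ell-i-j}\le Q^{F(i,j)-\Lambda+o(1)}$.

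Combining these bounds with (4), we obtain

$$\sqrt{\alpha_s\beta_s}\le Q^{-(\kappa+\varepsilon)s+o(1)}\qquad(1\le s\le s_*). \tag{6}$$

*Step 5: Comparison of two scales.* Let $\phi$ be a smooth even probability density that is supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Put $w_1=(4n+2)Q^{-g}$ and $w_0=Q^{-s_*}\le w_1$. Then $\phi(U/w_0)=0$ always, so (5) and Fourier inversion give

$$Q^{-1-o(1)}\le\frac{\mathbb E\,\phi(U/w_1)}{w_1}=\int\big(\hat\phi(w_1\xi)-\hat\phi(w_0\xi)\big)\,\mathbb E\,e(\xi U)\,d\xi. \tag{7}$$

The difference in the integrand is both $O(w_1^2\xi^2)$ and $O((1+w_0|\xi|)^{-n-1})$. By the first bound, the range $|\xi|\le Q^{g/2}$ contributes $O(Q^{-g/2})=O(Q^{-2})$.

Cover the remaining range by shells $\lambda/2\le|\xi|\le\lambda$, where $\lambda\ge Q^{g/2}$ is a power of two, and apply Lemma 7 with (6).

- A shell with $Q^s\le\lambda<Q^{s+1}$ and $g/2\le s<s_*$ contributes at most $Q^{\kappa-\varepsilon s+o(1)}\le Q^{-2+o(1)}$. There are $O(\ln Q)$ such shells.
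- A shell with $\lambda\ge Q^{s_*}$ contributes at most $(\lambda w_0)^{\kappa-n-1}Q^{-\varepsilon s_*+o(1)}$. Since $s_*\ge g$, these terms sum to at most $Q^{-2+o(1)}$.

The integral is thus at most $Q^{-2+o(1)}$, contradicting (7). ■

**Proof of Theorem 3** We may assume that $\varepsilon<1/10$ and that $R$ is large. Fix $L\ge(2n+1)/\varepsilon$ large enough for Lemma 9, and put $Q=\lceil R^{1/L}\rceil$. In normal form, $|h(p)|\ge Q^{-L}$.

Let $N$ be the smaller of the rank and $Q^{(n+1)L}$. We may assume $N\ge2$. Take a nonsingular $N\times N$ submatrix $Y$.

Let $\chi$ be a smooth function that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Put $f_0(u)=\chi(Qu)$, and $f_\ell(u)=\chi(Q^{\ell+1}u)-\chi(Q^\ell u)$ for $\ell\ge1$. Then

$$Y_{p,h}=\chi(Q^Lh(p))=\sum_{\ell=0}^{L-1}f_\ell(h(p)).$$

For $\ell\ge1$, the $\ell$th term vanishes unless $|h(p)|\le Q^{-\ell}$. Applying Lemma 9 repeatedly to the pairs not yet covered, we cover these entries by $O(Q^{(\kappa+4\varepsilon)L}\ln Q)$ tiles with $i+j=\ell$. For $\ell=0$, all entries are covered by $O(1)$ tiles of level $(0,0)$.

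Fix $\ell$. A tile is the product of a set of rows with all columns whose slope lies in $J$, and any two cubes $J$ are nested or disjoint. For each row, consider the tiles of the cover that use it, and keep the row in just one tile for each maximal $J$. This yields disjoint rectangles with the same union.

Split each rectangle into at most $Q^{2n}$ smaller ones, using tiles of level $(i+2,j)$. In a smaller rectangle fix a row $p_0$. By (T1), $|h(p)-h(p_0)|\le nQ^{-\ell-2}$ throughout it.

Let $d=2(n+1)L+1$. Since $|f_\ell^{(d)}|=O(Q^{(\ell+1)d})$, the Taylor polynomial of degree $d-1$ at $h(p_0)$ approximates $f_\ell(h(p))$ within $O(Q^{-d})$. In each column this approximation is a polynomial in $p$ of degree less than $d$. It therefore has rank at most $d^n$ on the rectangle.

Summing over the rectangles and over $\ell$, we get a matrix of rank $r=O(Q^{(\kappa+5\varepsilon)L})$ whose entries are within $N^{-2}$ of those of $Y$. So all but at most $r$ singular values of $Y$ are at most $1/N$, and none exceeds $N$. Since $Y$ is a nonsingular integer matrix,

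$$1\le|\det Y|\le N^{2r-N}.$$

Hence $N\le2r<Q^{(n+1)L}$. So $N$ equals the rank, and it is $O(R^{\kappa+5\varepsilon})$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ■

## 8. Summary and Discussion

We determined the optimal number of imperfect rankings on separable sequences in every fixed dimension $n\ge2$, up to a factor $O(\hat m^\varepsilon\ln^2\rho)$. For unrestricted $k$, allowing more relevant topics raises the exponent of $\rho$ from $2(n-1)/(n+3)$ to $2(n+1)/(n+5)$. Unrestricted multi-label feedback thus has the same exponent as single-label feedback with two more dimensions. Both exponents tend to 2 as $n$ grows, in line with the dimension-free bound for MMP.

The upper bound, multiplied by $A$, holds for every ranking-loss that vanishes on perfect rankings and is at most $A$. The lower bound concerns IsErr, and we do not claim the same dependence on $m$ for OneErr, AvgP or max$F_1$. Our algorithm maintains exponentially many experts, and its constants are large. Whether an efficient algorithm attains these exponents remains open.

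## Appendix A. Proof of Lemma 7

Choose a function $\omega$ supported on the shell, with $|\omega|\le1$, that cancels the phase of the expectation. The integral then equals $\mathbb E\,\Phi(b,c)$, where

$$\Phi(b,c)=\int\omega(\xi)\,\hat\mu(\xi b,-\xi)\,e(-\xi c)\,d\xi$$

and $\mu$ is the law of $(a,z)$.

Let $\nu\in\{0,1\}^n$. The derivative $\partial^\nu\Phi$ has the same form, with an extra factor $(-2\pi\mathrm i\xi)^{|\nu|}$ and with $\mu$ multiplied by a monomial in $a$. Call the resulting measure $\mu_\nu$, so that $0\le\mu_\nu\le\mu$. Plancherel's theorem in $c$ and the substitution $b\mapsto\xi b$ give

$$\int_{[0,1]^{n-1}\times\mathbb R}|\partial^\nu\Phi|^2=O\big(\lambda^{2|\nu|-n+1}\big)\int_{[-\lambda,\lambda]^n}|\hat\mu_\nu|^2=O\big(\lambda^{2|\nu|+1}\alpha\big).$$

For the last step, convolve $\mu_\nu$ with the uniform distribution on a cube of side $1/(2\lambda)$. The transform of that distribution is bounded away from zero on $[-\lambda,\lambda]^n$. The convolution has density at most $(2\lambda)^n\alpha$ and mass at most 1, so its squared $L^2$ norm is at most $(2\lambda)^n\alpha$.

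On a cube $q$ of side $1/\lambda$, the one-dimensional Sobolev inequality applied in each coordinate gives

$$\sup_q|\Phi|^2=O(\lambda^n)\sum_\nu\lambda^{-2|\nu|}\int_q|\partial^\nu\Phi|^2 .$$

Each grid cube has probability at most $\beta$. Summing over the grid cubes yields $\mathbb E|\Phi|^2=O(\lambda^{n+1}\alpha\beta)$, and the Cauchy–Schwarz inequality finishes the proof. ■

## Appendix B. Proof of Lemma 8

Say that $E\subseteq T_L$ has *cost* at most $A$ if some $\Psi:T_L\to[0,A]$ has two properties:

- $\Delta_s\Psi\ge0$ everywhere;
- every $v\in E$ with $|v|<L$ has an $s$ with $\Delta_s\Psi(v)\ge s$.

Costs are subadditive under unions. We show below that every set of at most $CL$ points has cost $o(L)$, uniformly.

This implies the lemma. If its conclusion fails, then $G'(v)=G(v)-C\Psi(v)-\varepsilon|v|$ has, at every point below height $L$, an $s$ with $\Delta_sG'\le0$. We can then walk from $(0,0)$ to height $L$ without increasing $G'$. The endpoint has $G\le G(0,0)+\varepsilon L+o(L)$, a contradiction.

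*Antichains.* Order $T_L$ coordinatewise. An antichain has cost at most 1, as witnessed by the indicator of the points strictly above one of its members. In particular, a single point has cost at most 1.

*Chains.* A chain lies on a curve $i-j=f(i+j)$, where $f$ is 1-Lipschitz on $[0,\infty)$. Fix $0<\eta<1$ and an integer $q\ge \exp(1/\eta)/\eta$.

We first find a scale at which $f$ is mostly close to linear. Let $f_t$ interpolate $f$ linearly at the multiples of $(2q)^t$, for $0\le t\le8q^3$. For large $L$, choose a multiple $L'\in(L,2L]$ of the largest spacing. The differences $f'_{t-1}-f'_t$ are orthogonal on $[0,L']$, and their squared norms sum to at most $2L$. Fix $t\ge1$ for which the squared norm is at most $L/(4q^3)$.

Divide $[0,L')$ into half-open blocks of length $(2q)^t$, and put $r=(2q)^t/q$. Call a block *good* if $|f-f_t|\le r$ on it. Since $|f-f_{t-1}|\le r/2$, on any other block $|f_{t-1}-f_t|$ rises from 0 to more than $r/2$. Such a block contributes at least $(2q)^t/(4q^2)$ to the squared norm. The blocks that are not good therefore have total length at most $L/q$.

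Next we build a barrier. Let $\psi$ be continuous, with $\psi(u)=0$ for $u\le0$ and

$$\psi'(u)=\min\big\{1,\ [\,1-\eta\ln(u/(3r))\,]_+\big\}\qquad(u>0).$$

Then $\psi$ is nondecreasing and bounded by $A_0=3r\exp(1/\eta)$. For all $u$ and all $s>0$,

$$\tfrac12\big(\psi(u+s)+\psi(u-s)\big)-\psi(u)=\tfrac12\int_0^s\big(\psi'(u+w)-\psi'(u-w)\big)\,dw\ge-\eta s. \tag{8}$$

Indeed, the integrand is nonnegative for $w>u$. For $0<w<u$ it is at least $-\eta\ln\frac{u+w}{u-w}$, and this logarithm is increasing with mean $2\ln2$ on $(0,u)$. Moreover, if $|u|\le r$ and $s=4r$, the left side of (8) is at least $\frac32r-r=s/8$.

On a good block put $u(v)=\pm(i-j-f_t(i+j))$, choosing the sign so that $\Delta_su\ge0$ within the block. The two steps of size $s$ then change $u$ by at least $s$ and at least $-s$, in some order. For $|v|$ in block number $b=0,1,\dots$, define

$$\Psi(v)=8\big(\psi(u(v))+bA_0+\eta|v|\big),$$

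omitting the first term if the block is not good.

For steps within a block, (8) and the monotonicity of $\psi$ give $\Delta_s\Psi\ge0$. For steps that leave a block, the increase of $bA_0$ gives the same conclusion.

At a chain point in a good block we have $\Delta_{4r}\Psi\ge4r$, provided that a step of size $4r$ stays in the block and in $T_L$. This leaves at most $5L/q+O_\eta(1)$ chain points, each of cost at most 1. Also $\Psi\le32\eta L+O_\eta(1)$. The chain therefore has cost at most $37\eta L+O_\eta(1)$. Since $\eta$ is arbitrary, chains have cost $o(L)$ uniformly.

*General sets.* Given $\eta>0$, repeatedly remove from $E$ a chain of more than $\eta L$ points. At most $C/\eta$ chains are removed. By Mirsky's theorem, the remainder is a union of at most $\eta L$ antichains. So $E$ has cost at most $\eta L+(C/\eta)\,o(L)$. As $\eta$ is arbitrary, its cost is $o(L)$. ■
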